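# The Exact Worst-Case Price of Fusing Weak, Reliable, Conditionally Independent Models against Diverse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knowledge Enhanced Machine Learning Pipeline (KEMLP) combines weak auxiliary models using one set of factor weights, whichever attack produced the input. Its error is known to decay exponentially in the number of models under suitable assumptions. We determine how far the exponent can be improved in the worst case.

Suppose that the binary models are independent given the label and one of $K\ge2$ hidden regimes. Suppose also that each model's lowest truth rate is at least its highest false rate, and that its truth and false rates differ by at most $\delta$. For $\delta\le\max\{1/2,\,1-e^{-K/250}\}$, the worst-case fraction of the Bayes error exponent attained by the best weights is exactly
$$\kappa_K=K-\frac{1+\ln(K\omega)}{\omega},\qquad \omega=\ln\frac K{K-1}.$$
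Here $\kappa_K\sim1/(8K)$, and $\kappa_2=0.08607\ldots$ is the Erdős–Tenenbaum–Ford constant. For every $\delta\in(0,1)$, the fraction is $\Theta\big(1/(K+\ln\frac1{1-\delta})\big)$. The guarantee holds for every number of models and does not assume that the factor graph represents the true posterior.

## 1. Introduction

Gürel, Qi, Rimanic, Zhang and Li (2021) proposed defending a classifier with auxiliary models, such as shape and content detectors for road signs. Logical implications connect these models to the label, and a factor graph combines their outputs. The models need only be weak and robust, and one pipeline is meant to withstand many kinds of attack.

Their analysis uses weights under which the factor graph reproduces the true posterior. Such a pipeline is Bayes optimal. But the posterior comes from a mixture of benign and adversarial distributions, so these weights need not exist. Suppose that one attack disables the shape detectors and another disables the content detectors. The outputs then carry information about which detectors to trust, while the weights have been fixed in advance.

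This leads to two questions. (1) *What fraction of the optimal error exponent can the factor graph always retain?* (2) *Could a better analysis or training method raise that fraction?*

We answer both for conditionally independent models that are *reliable*, meaning that the lowest truth rate of each is at least its highest false rate. This is exactly the condition under which the weight lower bound of Gürel et al. is nonnegative. Consider two regimes and models whose truth and false rates differ by at most $1/2$. As the target error tends to zero, KEMLP may need $1/\kappa_2\approx11.6$ times as many models as the optimal aggregator, and it never needs a larger factor.

**Technical Contributions.** Consider reliable, conditionally independent models in $K\ge2$ regimes, with truth and false rates at most $\delta$ apart.

- For $\delta\le\max\{1/2,1-e^{-K/250}\}$, we construct weights whose error in every regime is at most $\exp(-\kappa_KE^*)$, where $E^*$ is the Bayes exponent.
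- We construct permissive models showing that no choice of weights guarantees a larger constant, for any $K\ge2$ and $\delta>0$.
- We determine the worst-case fraction up to absolute constants for all $K\ge2$ and $\delta\in(0,1)$. The range in which it equals $\kappa_K$ is optimal up to the constant $250$.

## 2. Related Work

**Learning with reasoning.** Gürel et al. (2021) give error bounds for KEMLP and conditions under which it beats its main model. Yang et al. (2022) certify the robustness of sensing-reasoning pipelines. Kang et al. (2024) compare a pipeline based on probabilistic circuits with its main model. Our benchmark is instead the best aggregator of the same outputs.

**Aggregation of independent experts.** With one regime, a weighted vote is optimal (Nitzan and Paroush, 1982). Sharp error bounds are due to Berend and Kontorovich (2015), Gao et al. (2016), and Kontorovich and Avital (2024). Balasubramanian et al. (2026) show that a predictor which assumes independence can have nonvanishing excess risk under latent factors or Ising dependence. In our setting weighted votes remain consistent, and we find the exact worst-case loss of the best one.

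**Composite hypothesis testing.** Goldenshluger et al. (2015), building on Le Cam and Birgé, construct nearly optimal tests for convex hypotheses from a saddle point. We use their construction to obtain our weights. Our hypotheses are finite sets, and the new ingredient is a sharp bound on the cost of convexifying them. Related effects appear in linear decoding for compound channels (Abbe and Zheng, 2008) and in the comparison of averaging and maximum tests (Addario-Berry et al., 2010). Both of our examples draw on the classical fact that an AND of ORs is not a linear threshold function (Minsky and Papert, 1969).

**The constant.** The number $\kappa_2=1-(1+\ln\ln2)/\ln2$ also governs the multiplication table problem (Ford, 2008). Here $\kappa_K$ arises as the Chernoff information between Poisson laws with means $K-1$ and $K$. We use no number theory.

## 3. KEMLP with $K$ Hidden Regimes

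Let $y\in\{0,1\}$ be the label and $z\in[K]$ a hidden regime, with every pair $(y,z)$ having positive probability. Gürel et al. analyze $K=2$, with one benign and one adversarial regime.

**Models.** There is a main model $s_*\in\{0,1\}$ and there are auxiliary models $s_1,\dots,s_n\in\{0,1\}$. Write
$$p_{ki}=\mathbb P[s_i=1\mid y=1,z=k],\qquad q_{ki}=\mathbb P[s_i=1\mid y=0,z=k].$$
We call the vectors $(p_k,q_k)_{k\in[K]}$ a *profile*. All rates, including those of the main model, lie in $(0,1)$. The main model may be arbitrarily inaccurate under attack.

**Knowledge Integration.** The output $o$ is connected to the main model by the factor $\mathbb 1\{o=s_*\}$. It is connected to a permissive model by $\mathbb 1\{s_i\Rightarrow o\}$ and to a preventative model by $\mathbb 1\{o\Rightarrow s_i\}$. Each factor has a real weight, and there is a bias.

**Inference.** The log-odds of $o$ are affine in the model outputs (Gürel et al., 2021, Remark 1). After absorbing constants, the available predictions are exactly
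$$o=\mathbb 1\{\Lambda>0\},\qquad \Lambda=w_0+w_*s_*+\sum_iw_is_i .$$

## 4. Theoretical Analysis

*How much does it cost to use the same weights in every regime?* This section states the results. Appendix A contains the full proofs.

**Modeling Assumptions.** As in Gürel et al., all models are independent given $(y,z)$.

**Characterizing Models.** A profile is *reliable* and *$\delta$-weak* if, respectively,
$$\min_kp_{ki}\ge\max_kq_{ki}\qquad\text{and}\qquad \max_kp_{ki}-\min_kq_{ki}\le\delta\qquad\text{for all }i.$$
In the truth and false rates of Gürel et al., these conditions read ${}_\wedge\alpha_i\ge{}_\vee\epsilon_i$ and ${}_\vee\alpha_i-{}_\wedge\epsilon_i\le\delta$, for either type of model. Throughout, $K\ge2$, $\delta\in(0,1)$ and $L=\ln\frac1{1-\delta}$.

**Error Exponents.** Define
$$C(p,q)=\max_{t\in[0,1]}\ -\sum_i\ln\big(p_i^tq_i^{1-t}+(1-p_i)^t(1-q_i)^{1-t}\big),\qquad E^*=\min_{k,l}C(p_k,q_l).$$
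Take $m$ conditionally independent copies of each auxiliary model. Up to constant factors, the Bayes error lies between the maximum and the sum of the $K^2$ pairwise testing errors. The single main model also changes it by at most a constant factor. By Chernoff's (1952) theorem, the Bayes error is therefore $e^{-mE^*+o(m)}$.

Let $\mathcal A_m^{\rm KEMLP}$ be the supremum, over all weights, of the weighted robust accuracy $\mathbb P[o=y]$. Different copies may receive different weights. Set
$$E^{\rm KEMLP}=\limsup_{m\to\infty}-\frac1m\ln\big(1-\mathcal A_m^{\rm KEMLP}\big),\qquad \rho(K,\delta)=\inf\frac{E^{\rm KEMLP}}{E^*}.$$
The infimum is over reliable, $\delta$-weak profiles of any size with $E^*>0$.

### 4.1 What the Factor Graph Always Attains

For probability vectors $\lambda,\mu$ on $[K]$, put $\bar p=\sum_k\lambda_kp_k$ and $\bar q=\sum_l\mu_lq_l$. Define
$$F_t(\lambda,\mu)=\sum_i\Big(1-\bar p_i^{\,t}\bar q_i^{\,1-t}-(1-\bar p_i)^t(1-\bar q_i)^{1-t}\Big),\qquad V=\min_{\lambda,\mu}\max_{t\in[0,1]}F_t(\lambda,\mu).$$
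The main technical step is to show that averaging over regimes cannot destroy too much information.

**Lemma 1.** *If the profile is reliable and $\delta$-weak, and $\delta\le1/2$ or $K\ge250L$, then $V\ge\kappa_KE^*$.*

*Proof Sketch.* We use $\lambda$ and $\mu$ to draw a random pair of regimes. Its Chernoff information is bounded by two leading terms, one for each label, and a remainder. Averaging can shrink a leading term by the factor $\kappa_K$, but shrinks the remainder by less. The two leading terms prefer different values of $t$. They also do not contribute additively to the Chernoff information, which compensates for the mismatch. See Appendix A.3.

**Theorem 1 (Guarantee).** *Under the assumptions of Lemma 1, there are weights with $w_*=0$ and $w_1,\dots,w_n\ge0$ such that, for every label and regime,*
$$\mathbb P[o\ne y\mid y,z]\le e^{-V}\le e^{-\kappa_KE^*}.$$
*The first inequality holds for every reliable profile.*

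*Proof Sketch.* Take a saddle point of $F$ and use the naive Bayes weights of the corresponding pair $(\bar p,\bar q)$. The optimality conditions bound the exponential moments in all regimes at once. See Appendix A.4.

**Discussion.** Theorem 1 involves no limit and no assumption on the form of the posterior. Its weights depend on the rates, but not on how often each attack occurs.

### 4.2 What No Weights Can Attain

Write $\mathrm{KL}(x\|p)$ for the relative entropy between the product Bernoulli laws with rate vectors $x$ and $p$.

**Lemma 2.** *For any profile, let $x_1,\dots,x_K,x'_1,\dots,x'_K\in(0,1)^n$ satisfy $\operatorname{conv}\{x_k\}\cap\operatorname{conv}\{x'_l\}\neq\emptyset$. Then*
$$E^{\rm KEMLP}\le\max_k\max\{\mathrm{KL}(x_k\|p_k),\ \mathrm{KL}(x'_k\|q_k)\}.$$

**Theorem 2 (Limit).** *For all $K\ge2$ and $\delta\in(0,1)$, we have $\rho(K,\delta)\le\min\{\kappa_K,\,6/L\}$.*

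*Proof Sketch.* For the first bound, take $K$ permissive models that each fire with a small probability $\alpha$ on positive examples. In regime $k$, model $k$ almost never fires on negative examples, while the others fire at rate $\alpha$. Requiring at least one firing in every group of copies gives an exponent of about $\alpha$. A weighted vote can do no better, to first order, than compare Poisson counts with means $mK\alpha$ and $m(K-1)\alpha$.

The second bound uses a $2\times2$ array of models. Positive examples nearly force a row of ones, and negative examples nearly force a column of zeros. See Appendix A.5.

### 4.3 Comparing $E^{\rm KEMLP}$ and $E^*$

**Corollary 1 (The worst-case fraction).** *If $\delta\le\max\{1/2,\,1-e^{-K/250}\}$, then*
$$\rho(K,\delta)=\kappa_K,\qquad\text{where}\qquad\frac1{8K}\le\kappa_K\le\frac1{8(K-1)}.$$
*If $\delta>1-e^{-48K}$, then $\rho(K,\delta)<\kappa_K$. For all $K\ge2$ and $\delta\in(0,1)$,*
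$$\frac1{8\max\{K,\lceil250L\rceil\}}\le\rho(K,\delta)\le\min\Big\{\frac1{8(K-1)},\frac6L\Big\}.$$

**Discussion.**

*Reliability cannot be dropped.* It is not enough that each model be informative in each regime. Take one model with $(q_1,p_1)=(0.3,0.4)$ and $(q_2,p_2)=(0.5,0.6)$. Then $E^*>0$, but Lemma 2 with $x_k=p_k$ and $x_k'=q_k$ gives $E^{\rm KEMLP}=0$.

*The loss comes from diverse attacks.* Suppose that every auxiliary model has both rates at least as good in the benign regime as under some fixed attack. The benign regime can then be omitted from Theorem 1, because the weights are nonnegative. Adding such a regime to our first example, with all $K$ models working, preserves its bound. In this situation $K$ counts only the attacks.

*Asymmetric errors account for the factor 8.* Suppose that a reliable, $\delta$-weak profile has $p_{ki}=1-q_{ki}=\frac12+\xi_{ki}$. Since $\xi_{ki}\ge0$,
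$$F_{1/2}\ge\tfrac12\|\bar p-\bar q\|_2^2\ge\tfrac12\sum_k(\lambda_k+\mu_k)^2\|\xi_k\|_2^2\ge\tfrac2K\min_k\|\xi_k\|_2^2 .$$
Also $C(p_k,q_k)=-\frac12\sum_i\ln(1-4\xi_{ki}^2)\le2\|\xi_k\|_2^2/(1-\delta^2)$. Symmetric models therefore retain at least $(1-\delta^2)/K$ of the exponent. The worst case uses the one-sided errors that implication rules are designed to exploit.

*The homogeneous bound.* Corollary 1 of Gürel et al. states the error bound $\exp(-2n(\alpha-\epsilon)^2)$ for $n$ models of each type. Its constant is too large. For $\alpha=3/4$, $\epsilon=1/4$ and equally likely regimes, their main model is uninformative, and the Bayes exponent is $\ln(4/3)<1/2$. Their concentration step counts $n$ variables where there are $2n$. Our proofs do not use their error bounds.

## 5. Discussions and Future Work

For weak, reliable, conditionally independent models, one factor graph always keeps the fraction $\kappa_K$ of the Bayes exponent. No training method can guarantee more, so a better guarantee requires a different inference rule or stronger assumptions.

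Our results concern binary labels and finitely many fixed attack distributions, and the weights of Theorem 1 use the true rates. They do not cover attacks that correlate the models within a regime. The exact value of $\rho(K,\delta)$ for stronger models remains open, as does the largest $\delta$ at which it equals $\kappa_K$.

## References

- Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.
- Abbe, E. and Zheng, L. (2008). Linear universal decoding for compound channels: a local to global geometric approach. arXiv:0809.5217.
- Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*.
- Balasubramanian, K., Podkopaev, A. and Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
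- Berend, D. and Kontorovich, A. (2015). A finite sample analysis of the naive Bayes classifier. *JMLR*.
- Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*.
- Ford, K. (2008). The distribution of integers with a divisor in a given interval. *Annals of Mathematics*.
- Gao, C., Lu, Y. and Zhou, D. (2016). Exact exponent in optimal rates for crowdsourcing. *ICML*.
- Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*.
- Gürel, N. M., Qi, X., Rimanic, L., Zhang, C. and Li, B. (2021). Knowledge enhanced machine learning pipeline against diverse adversarial attacks. *ICML*. arXiv:2106.06235.
- Kang, M., Gürel, N. M., Li, L. and Li, B. (2024). COLEP: certifiably robust learning-reasoning conformal prediction via probabilistic circuits. arXiv:2403.11348.
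- Kontorovich, A. and Avital, A. (2024). Sharp bounds on aggregate expert error. arXiv:2407.16642.
- Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
- Nitzan, S. and Paroush, J. (1982). Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*.
- Yang, Z. et al. (2022). Improving certified robustness via statistical learning with logical reasoning. *NeurIPS*. arXiv:2003.00120.

## A. Proofs

### A.1 Preliminaries

We use the summand of the Chernoff–Hellinger divergence of Abbe and Sandon (2015),
$$D_t(a,b)=ta+(1-t)b-a^tb^{1-t}.$$
It is concave in $t$ and vanishes at $t=0$ and $t=1$. It is jointly convex and homogeneous in $(a,b)$. Moreover, $D_t(a,b)=D_{1-t}(b,a)$ and $2D_{1/2}(a,b)=(\sqrt a-\sqrt b)^2$. In this notation,
$$F_t=\sum_i\big[D_t(\bar p_i,\bar q_i)+D_t(1-\bar p_i,1-\bar q_i)\big].$$

For $t\in(0,1)$ and $x\in[0,1]$, put
$$g_t(x)=D_t(1-x,1)=1-tx-(1-x)^t=\sum_{j\ge2}\chi_j(t)x^j,\qquad \chi_j(t)=\frac{t(1-t)}{j!}\prod_{r=2}^{j-1}(r-t).$$
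The coefficients are positive, so $g_t$ is increasing, convex and superadditive. The formula also shows that
$$g_t(x)/(t(1-t))\ \text{ is nonincreasing in }t.\tag{1}$$
Finally, let
$$f(x)=2g_{1/2}(x)=(1-\sqrt{1-x})^2=\frac{x^2}{(1+\sqrt{1-x})^2}.$$

### A.2 Parameters

The function $t\mapsto g_t(1/K)$ is maximized at the point $\theta$ satisfying $e^{-\theta\omega}=1/(K\omega)$. Equivalently,
$$e^{(1/2-\theta)\omega}=\frac{\sinh(\omega/2)}{\omega/2}\in[1,e^{\omega^2/24}].$$
Since $\omega\le\ln2$, we have $\theta\in[0.47,0.5]$. Write $g=g_\theta$ and $\kappa=\kappa_K$. Substitution gives $Kg(1/K)=K-\theta-1/\omega=\kappa$.

The coefficient ratios of $g$ are $\chi_{j+1}/\chi_j=(j-\theta)/(j+1)\in[\frac12,1)$. Hence
$$\frac{\chi_2x^2}{1-x/2}\le g(x)\le\frac{\chi_2x^2}{1-x},\qquad\chi_2=\frac{\theta(1-\theta)}2\le\frac18.\tag{2}$$
Together with $\kappa\ge Kg_{1/2}(1/K)$, this gives
$$\frac1{8K}\le\kappa\le\frac1{8(K-1)}.\tag{3}$$
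Because $g(x)/x^2$ increases, we also have $K\kappa\le4g(1/2)\le2\kappa_2<0.1722$.

Define
$$\beta=\frac{g'(1/K)}{Kg(1/K)},\qquad\gamma=\frac{K\kappa\beta^2}{4(\beta-1)}.$$
The power series gives $\beta\ge2$. The identity $(1-x)g'(x)=2\chi_2x-\theta g(x)$ and (2) give $\beta\le2+(1-\theta)/(K-1)\le2.53$. Consequently,
$$\gamma\le0.1802\ \text{ for all }K,\qquad\text{and}\qquad\beta\le2.01,\quad K\kappa\le\gamma\le0.127\ \text{ for }K\ge100.\tag{4}$$

**Lemma 3 (Reweighting).** *For every probability vector $\lambda$ on $[K]$, there is a probability vector $u$ such that, for all $k$ and all $d\in[0,1]$,*
$$u_k\le\beta\lambda_k,\qquad\kappa u_k\le\gamma\lambda_k^2,\tag{5}$$
$$g_\theta(\lambda_kd)\ge\kappa u_kf(d),\qquad g_{1-\theta}(\lambda_kd)\ge0.97\,\kappa u_kf(d).\tag{6}$$

*Proof.* Let $\ell(x)=\beta x-(\beta-1)/K$. Then $\kappa\ell$ is the tangent to $g$ at $1/K$, and $\sum_k\ell(\lambda_k)=1$. Take $u_k$ proportional to the positive part $\ell(\lambda_k)_+$, so that $u_k\le\min\{1,\ell(\lambda_k)_+\}$. The inequalities $\ell(x)\le\beta x$ and $\ell(x)\le K\beta^2x^2/(4(\beta-1))$ prove (5).

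Let $x=\min\{\lambda_k,3/4\}$. Since $g\ge\kappa\ell_+$ and $\ell(3/4)\ge3/2-1/K\ge1$, we have $g(x)\ge\kappa u_k$. The coefficients of $g$ decrease, so $w\mapsto(1-w)g(w)/w^2$ decreases. Thus
$$g(xd)\ge g(x)\,\frac{d^2(1-x)}{1-xd}\ge\frac{g(x)\,d^2}{1+3(1-d)}\ge g(x)f(d)\ge\kappa u_kf(d).$$

Since $\lambda_kd\ge xd$, it remains to show that $g_{1-\theta}\ge0.97g_\theta$ on $[0,3/4]$. By (1), $g_{1-\theta}/g_\theta\ge g_{0.53}/g_{0.47}$. The latter is a quotient of power series whose coefficient ratios decrease, so it is nonincreasing. Its value at $3/4$ is $0.12286\ldots/0.12626\ldots>0.97$. ∎

### A.3 Proof of Lemma 1

We may assume $E^*>0$. Fix $\lambda$ and $\mu$, and let $u$ and $v$ be the vectors that Lemma 3 assigns to them. In this proof, $\mathbb E$ denotes expectation over independent $k\sim u$ and $l\sim v$. By (5),
$$\kappa u_kv_l\le\kappa\sqrt{u_kv_l}\le\gamma\lambda_k\mu_l.\tag{7}$$

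For $c>0$, $0\le\xi<c$ and $\eta\ge0$, define the following functions of $(c,\xi,\eta)$:
$$a=\sqrt c-\sqrt{c-\xi},\qquad b=\sqrt{c+\eta}-\sqrt c,\qquad S=b^2+\frac{b\xi}{\sqrt c},\qquad Z=2.5S+W.$$
Here $W=0$ if $\delta\le1/2$. If $\delta>1/2$, then
$$W=\mathbb 1\{\eta>\tfrac14\}\min\Big\{\frac{\eta^2}{6c},L\Big\}+\frac{8L\xi\eta}c .$$

**Step 1: Averaging the probabilities of one output value.** Given $c$, $(\xi_k)$ and $(\eta_l)$, put $\bar\xi=\sum_k\lambda_k\xi_k$ and $\bar\eta=\sum_l\mu_l\eta_l$. With $a$ and $Z$ evaluated at $(c,\xi_k,\eta_l)$, we claim that
$$\begin{aligned}D_\theta(c-\bar\xi,c+\bar\eta)&\ge\kappa\,\mathbb E[a^2+1.04Z],\\ D_{1-\theta}(c-\bar\xi,c+\bar\eta)&\ge\kappa\,\mathbb E[0.97a^2+1.04Z].\end{aligned}\tag{8}$$

Let $\bar a,\bar b$ be the values of $a,b$ at $(c,\bar\xi,\bar\eta)$, and put $\Gamma=\bar b^2+2\bar a\bar b$ and $P=c-\bar\xi$. Superadditivity gives
$$D_t(P,c)=c\,g_t(\bar\xi/c)\ge c\sum_kg_t(\lambda_k\xi_k/c).$$
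Since $cf(\xi_k/c)=a^2$, (6) bounds this below by $\kappa\mathbb Ea^2$ for $t=\theta$ and by $0.97\kappa\mathbb Ea^2$ for $t=1-\theta$.

For either value of $t$ and all $w\ge P$,
$$\partial_wD_t(P,w)=(1-t)\big(1-(P/w)^t\big)\ge(1-t)\min\{1,2t\}\big(1-\sqrt{P/w}\big)\ge0.47\big(1-\sqrt{P/w}\big).$$
Integrating from $c$ to $c+\bar\eta$ yields $D_t(P,c+\bar\eta)\ge D_t(P,c)+0.47\Gamma$. So (8) follows once we show
$$\kappa\,\mathbb E[2.6S+1.04W]\le0.47\Gamma.\tag{9}$$

Write $b_l$ for the value of $b$ at $\eta_l$. Concavity gives $\bar b\ge\sum_l\mu_lb_l$, and we have $2\bar a\ge\bar\xi/\sqrt c$. By (5) and (7),
$$\Gamma\ge\sum_l\mu_l^2b_l^2+\sum_{k,l}\lambda_k\mu_l\frac{b_l\xi_k}{\sqrt c}\ge\frac\kappa\gamma\,\mathbb ES.$$
If $\delta\le1/2$, this proves (9), because $2.6\cdot0.1802<0.47$.

Now suppose $\delta>1/2$, so that $K\ge250L>100$. The function $\eta\mapsto(\sqrt{c+\eta}-\sqrt c)^2$ is convex, vanishes at zero, and is at least $\eta^2/(4c+2\eta)$. Hence
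$$\Gamma\ge\bar b^2\ge\sum_lR_l,\qquad R_l=\frac{(\mu_l\eta_l)^2}{4c+2\mu_l\eta_l}.$$
If $v_l>0$ and $\eta_l>1/4$, then (5) gives
$$\frac{\kappa v_l}{R_l}\min\Big\{\frac{\eta_l^2}{6c},L\Big\}\le\frac{2\kappa v_l}{3\mu_l^2}+\frac{2\kappa v_lL}{\mu_l\eta_l}\le\frac{2\gamma}3+8\beta\kappa L.$$
For the other term of $W$, use $\bar\eta=\bar b^2+2\sqrt c\,\bar b$ and $\bar\xi\le\min\{c,2\sqrt c\,\bar a\}$. These give
$$\mathbb E[\xi_k\eta_l]/c\le\beta^2\bar\xi\bar\eta/c\le\beta^2(\bar b^2+4\bar a\bar b)\le2\beta^2\Gamma.$$
By (4) and $\kappa L\le0.127/250$,
$$\kappa\,\mathbb EW\le\Big(\frac{2\gamma}3+(8\beta+16\beta^2)\kappa L\Big)\Gamma\le0.126\,\Gamma.$$
Since $2.6\cdot0.127+1.04\cdot0.126<0.47$, (9) holds in this case too.

**Step 2: One model and one pair of regimes.** Let $0<q\le c\le p<1$, and put $\xi=p-c$, $\eta=c-q$ and $d=\xi+\eta\le\delta$. Subscript $0$ denotes evaluation at $(1-c,\xi,\eta)$, and subscript $1$ denotes evaluation at $(c,\eta,\xi)$. Thus
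$$a_0=\sqrt{1-c}-\sqrt{1-p},\quad b_0=\sqrt{1-q}-\sqrt{1-c},\quad a_1=\sqrt c-\sqrt q,\quad b_1=\sqrt p-\sqrt c.$$
Set $h_j=(a_j+b_j)^2$ and $X=-\ln(1-d)-d$. We claim that
$$h_0+h_1+X\le a_0^2+a_1^2+Z_0+Z_1+0.8\min\{h_0,h_1\}.\tag{10}$$
The claim is trivial if $d=0$. It is invariant under $(p,c,q)\mapsto(1-q,1-c,1-p)$.

Any two numbers in $[0,1]$ at distance $x$ have square roots at distance at least $\sqrt{f(x)}$. Hence $\min\{h_0,h_1\}\ge f(d)$, $b_0^2\ge f(\eta)$ and $b_1^2\ge f(\xi)$. Define
$$N=f(d)-f(\xi)-f(\eta),\qquad T=b_0\Big(\frac{2.5\xi}{\sqrt{1-c}}-2a_0\Big)+b_1\Big(\frac{2.5\eta}{\sqrt c}-2a_1\Big).$$
We have $T\ge0$, since $a_0\le\xi/\sqrt{1-c}$ and $a_1\le\eta/\sqrt c$. Expanding (10) shows that it suffices to prove
$$Y:=X-2.3f(d)+1.5N\le T+W_0+W_1.\tag{11}$$

Let $r=\sqrt{1-d}$. Comparing binomial coefficients gives $d^j-\xi^j-\eta^j\le j\xi\eta d^{j-2}$ for $j\ge2$. Apply this to the series of $f$, and expand $X$ in powers of $1-r$, to obtain
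$$N\le\frac{\xi\eta f'(d)}d=\frac{\xi\eta}{r(1+r)},\qquad X-2f(d)=2\sum_{j\ge3}\frac{(1-r)^j}j\le\frac{2(1-r)^3}{3r}.\tag{12}$$

*Case $d\le1/2$.* By (12), $X\le2.3f(d)$ and $1.5N\le1.25\xi\eta$. By symmetry, assume $p+q\ge1$. Then $q\ge1/4$, so $a_1=\eta/(\sqrt c+\sqrt q)\le2\eta/(3\sqrt c)$. The arithmetic-geometric mean inequality gives
$$\frac{b_0}{\sqrt{1-c}}\ge\frac{\eta}{2(1-c)+\eta/2},\qquad\frac{b_1}{\sqrt c}\ge\frac\xi{2c+\xi/2}.$$
By Cauchy–Schwarz,
$$T\ge\xi\eta\Big(\frac{1/2}{2(1-c)+\eta/2}+\frac1{2c+\xi/2}\Big)\ge\xi\eta\,\frac{(1+1/\sqrt2)^2}{2+d/2}\ge1.25\,\xi\eta.$$
This proves (11).

*Case $d>1/2$.* Here $\delta>1/2$ and $L>\ln2$. By symmetry, assume $\xi\ge\eta$, so that $\xi>1/4$. Note that $Y\le X\le L$. If $\eta\ge c/2$, then $W_1\ge8L\xi\eta/c\ge L$, and (11) holds.

Otherwise $r^2\ge q\ge c/2$. Then (12) gives $N\le\xi\eta/c$. Using $r(1-r)\le(1+r)^2/8$, it also gives
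$$X-2f(d)\le\frac{d^2}{12r^2}\le\frac{\xi^2+3\xi\eta}{6c}.$$
Hence $Y\le\min\{\xi^2/(6c),L\}+2\xi\eta/c\le W_1$. This completes the proof of (10).

**Step 3: Bounding the Chernoff information.** By reliability, choose $c_i$ with $\max_lq_{li}\le c_i\le\min_kp_{ki}$. Apply Step 2 to $(p_{ki},c_i,q_{li})$, and sum over the models to define
$$A_k=\sum_ia_0^2,\qquad B_l=\sum_ia_1^2,\qquad Z_{kl}=\sum_i(Z_0+Z_1),\qquad H_j=\sum_ih_j.$$
Note that $A_k$ does not depend on $l$, and $B_l$ does not depend on $k$. We claim that
$$C(p_k,q_l)\le A_k+B_l-0.075\min\{A_k,B_l\}+Z_{kl}.\tag{13}$$

For one model, let $\Delta=D_t(p,q)+D_t(1-p,1-q)$. A weighted geometric mean is at least the smaller of its arguments, so $\Delta\le d$. The model's contribution to the sum defining $C$ is therefore $-\ln(1-\Delta)\le\Delta+X$.

Let $0<t\le1/2$. Concavity in $t$ gives $D_t(1-p,1-q)\le(1-t)h_0$. By (1), $D_t(p,q)=p\,g_{1-t}(d/p)\le2t(1-t)h_1$. Write $H_+$ and $H_-$ for the larger and smaller of $H_0,H_1$. Then
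$$\sum_i\Delta\le(1-t)(H_++2tH_-)\le H_++(t-2t^2)H_-\le H_0+H_1-\tfrac78H_-.$$
The same bound holds for $t\ge1/2$, with the two output values exchanged. Add $\sum_iX$ and apply (10), using $\sum_i\min\{h_0,h_1\}\le H_-$. This gives $C(p_k,q_l)\le A_k+B_l+Z_{kl}-0.075H_-$. Since $H_-\ge\min\{A_k,B_l\}$, (13) follows.

**Final step: Choosing $t$.** Apply (8) to both output values of every model. For output $1$, exchange the roles of $(\lambda,u)$ and $(\mu,v)$, and use $D_t(\bar p_i,\bar q_i)=D_{1-t}(\bar q_i,\bar p_i)$. Summing gives
$$F_\theta\ge\kappa\,\mathbb E[A_k+0.97B_l+1.04Z_{kl}],\qquad F_{1-\theta}\ge\kappa\,\mathbb E[0.97A_k+B_l+1.04Z_{kl}].\tag{14}$$

Put $A'_k=\min\{A_k/E^*,1\}$ and $B'_l=\min\{B_l/E^*,1\}$. Then
$$Z_{kl}/E^*\ge1-A'_k-B'_l+0.075A'_kB'_l.$$
Indeed, if $A'_k$ or $B'_l$ equals $1$, the right side is nonpositive. Otherwise the inequality follows from (13) and $C(p_k,q_l)\ge E^*$.

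Let $A=\mathbb EA'_k$, $B=\mathbb EB'_l$ and $\zeta=\mathbb EZ_{kl}/E^*\ge0$. Since $k$ and $l$ are independent,
$$\zeta\ge1-A-B+0.075AB.$$
By the symmetry of (14), we may assume $A\ge B$. Then
$$\frac{\max_tF_t}{\kappa E^*}\ge A+0.97B+1.04\zeta\ge1-B(0.03-0.075A)+0.04\zeta.$$
If $A\ge0.4$, the right side is at least $1$. If $A<0.4$, then $\zeta\ge0.2$ and $B(0.03-0.075A)\le A(0.03-0.075A)\le0.003$, so it is again at least $1$. As $\lambda$ and $\mu$ were arbitrary, $V\ge\kappa E^*$. ∎

### A.4 Proof of Theorem 1

This argument follows Goldenshluger et al. (2015). Assume $V>0$, since otherwise the first inequality is trivial. The function $F$ is continuous, concave in $t$ and convex in $(\lambda,\mu)$, on compact convex domains. By the minimax theorem it has a saddle point $(t,\lambda,\mu)$ of value $V$. Since $F_0=F_1=0$, we have $0<t<1$.

Write $\bar p_i(1)=\bar p_i$ and $\bar p_i(0)=1-\bar p_i$, and similarly for the other rates. Take
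$$\Lambda=\sum_i\ln\frac{\bar p_i(s_i)}{\bar q_i(s_i)}.$$
This is affine in the outputs. Its weights are nonnegative because $\bar p_i\ge\bar q_i$. Let
$$M_{ki}=\sum_{s\in\{0,1\}}p_{ki}(s)\Big(\frac{\bar q_i(s)}{\bar p_i(s)}\Big)^{1-t}.$$
The derivative of $F$ as $\lambda$ moves toward the $k$-th vertex of the simplex is nonnegative. This says that
$$\sum_iM_{ki}\le\sum_{i,s}\bar p_i(s)^t\bar q_i(s)^{1-t}=n-V.$$
Conditional independence and $M\le e^{M-1}$ now give
$$\mathbb P[\Lambda\le0\mid y=1,z=k]\le\mathbb E[e^{-(1-t)\Lambda}\mid y=1,z=k]=\prod_iM_{ki}\le e^{-V}.$$
Varying $\mu$ gives, in the same way, $\mathbb P[\Lambda>0\mid y=0,z=l]\le\mathbb E[e^{t\Lambda}\mid y=0,z=l]\le e^{-V}$. Lemma 1 supplies the second inequality of the theorem. ∎

### A.5 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Let $J$ be the maximum in the statement. Fix $m$ and arbitrary weights. For $x\in(0,1)^n$, let $Q_x$ be the product law under which every copy of model $i$ has rate $x_i$ and the main model is a fair coin.

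The mean of $\Lambda$ under $Q_x$ is affine in $x$. Since the convex hulls intersect, either this mean is at most zero at some $x_k$, or it is positive at some $x'_l$. Let $Q$ be the corresponding law. Let $P$ be the true law of the outputs given $(y,z)=(1,k)$ in the first case, and given $(0,l)$ in the second. Let $\mathcal E$ be the set of outputs on which the prediction differs from that label.

The centered score $U=\Lambda-\mathbb E_Q\Lambda$ is a weighted sum of independent centered Bernoulli variables. Their rates come from a fixed finite subset of $(0,1)$. Expanding the fourth moment gives $\mathbb E_QU^4\le M(\mathbb E_QU^2)^2$, where $M\ge1$ depends on neither $m$ nor the weights.

If $U\equiv0$, then $Q(\mathcal E)=1$. Otherwise Hölder's inequality and Cauchy–Schwarz give
$$\sqrt{\mathbb E_QU^2/M}\le\mathbb E_Q|U|=2\,\mathbb E_QU_+\le2\sqrt{\mathbb E_QU^2\cdot Q(U>0)}.$$
The same holds for $-U$. In all cases, $Q(\mathcal E)\ge1/(4M)$.

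Under $Q$, the variable $\ln(dQ/dP)$ has mean at most $mJ+O(1)$ and variance $O(m)$. By Chebyshev's inequality, it is at most $mJ+O(\sqrt m)$ outside a set of probability $1/(8M)$. Therefore
$$P(\mathcal E)\ge\frac1{8M}\,e^{-mJ-O(\sqrt m)},$$
uniformly in the weights. Every pair $(y,z)$ has a fixed positive probability, so the lemma follows. ∎

*Proof of Theorem 2.*

**The bound $\kappa_K$.** Take $n=K$ and $0<\epsilon<\alpha\le\delta$, with $\alpha$ small. Set
$$p_{ki}=\alpha\ \text{ for all }k,i,\qquad q_{ll}=\epsilon,\qquad q_{li}=\alpha\ \text{ for }i\ne l.$$
This profile is reliable and $\delta$-weak. Each pair $(p_k,q_l)$ differs in one coordinate, so $E^*=C(\alpha,\epsilon)$. Fixing $t<1$, letting $\epsilon\to0$, and then letting $t\to1$ shows that
$$\liminf_{\epsilon\to0}E^*\ge-\ln(1-\alpha)\ge\alpha.$$

Let $x'_l$ have coordinate $l$ equal to $\epsilon$ and all other coordinates equal to $\alpha/((K-1)\omega)$. Let every $x_k$ be the average of the $x'_l$. Its coordinates all equal $\alpha/(K\omega)+\epsilon/K$.

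For fixed $\nu>0$, we have $\mathrm{KL}(\alpha\nu\|\alpha)=\alpha\psi(\nu)+O(\alpha^2)$, where $\psi(\nu)=\nu\ln\nu-\nu+1$. As $\epsilon\to0$ and then $\alpha\to0$,
$$\frac{\mathrm{KL}(x_k\|p_k)}\alpha\to K\psi\Big(\frac1{K\omega}\Big)=\kappa_K,\qquad\frac{\mathrm{KL}(x'_l\|q_l)}\alpha\to(K-1)\,\psi\Big(\frac1{(K-1)\omega}\Big)=\kappa_K.$$
The second equality uses $\ln((K-1)\omega)=\ln(K\omega)-\omega$. Lemma 2 yields $\rho(K,\delta)\le\kappa_K$.

**The bound $6/L$.** If $L<2\ln2$, this follows from the first bound. Assume $L\ge2\ln2$. Splitting a regime into identical regimes changes neither exponent, so it suffices to treat $K=2$.

Put $\epsilon=(1-\delta)/2$ and index four models by $(i,j)\in\{1,2\}^2$. Set
$$p_{k,(i,j)}=\begin{cases}1-\epsilon&i=k,\\1/2&i\ne k,\end{cases}\qquad q_{l,(i,j)}=\begin{cases}\epsilon&j=l,\\1/2&j\ne l.\end{cases}$$
This profile is reliable and $\delta$-weak. Using only model $(k,l)$ and $t=1/2$ gives
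$$C(p_k,q_l)\ge-\tfrac12\ln(1-\delta^2)\ge\tfrac12(L-\ln2)\ge L/4.$$

Let $x_k$ equal $1-\epsilon$ on row $k$ and $\epsilon$ on the other row. Let $x'_l$ equal $\epsilon$ on column $l$ and $1-\epsilon$ on the other column. Both pairs average to the vector with all coordinates $1/2$. Every divergence in Lemma 2 equals $2\,\mathrm{KL}(\epsilon\|\frac12)\le2\ln2$. Hence $\rho(K,\delta)\le8\ln2/L<6/L$. ∎

### A.6 Proof of Corollary 1

Taking $m$ copies of each model preserves reliability and $\delta$-weakness, and multiplies $E^*$ by $m$. Theorem 1 therefore gives $\rho(K,\delta)\ge\kappa_K$ whenever $\delta\le1/2$ or $K\ge250L$. Theorem 2 gives the reverse inequality, and (3) gives the bounds on $\kappa_K$. If $L>48K$, then $\rho(K,\delta)\le6/L<1/(8K)\le\kappa_K$.

For general $\delta$, split regimes until there are $K'=\max\{K,\lceil250L\rceil\}$ of them. Then
$$\rho(K,\delta)\ge\rho(K',\delta)=\kappa_{K'}\ge\frac1{8K'}.$$
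The upper bound follows from Theorem 2 and (3). ∎
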